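\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rel}{rel}

\title{Sharp stability bounds for a pseudo-inverse of a line graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudo-inverse of a graph is a root of a line graph nearest to it. Kandanaarachchi, Kilby and Ong studied how far a pseudo-inverse can be from the true root after one edge is added to a line graph. We treat any number $k$ of edge additions and deletions. Apart from the usual ambiguity between a triangle and a claw, every pseudo-inverse is within $2k$ edge relocations of the true root, and this is sharp for every $k$. We also prove that the two spectral radii differ by at most $\sqrt{(2-\sqrt3)k}$ once $k$, or either spectral radius, exceeds an absolute constant. Equality is attained for every large even $k$.
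\end{abstract}

\section{Introduction}

A line graph that is built from data usually contains errors, and a single error can leave it without a root. A natural remedy is to pass to a nearest line graph and take a root of that. This has been done in population genetics, using edge deletions \citep{halldorsson,labbe}, and in the reconstruction of electrical networks \citep{ehounou}. The complexity of the editing problem is studied by \citet{barth}. Our concern is the accuracy of the answer: how far can the recovered root be from the true one?

The closest earlier work is by \citet{kko}, who call the recovered root $\hat G$ a pseudo-inverse. They assume that exactly one edge is added to $L(G)$. Their Theorem~3 lists four cases and describes $\hat G$ in the first three. Their Theorem~6 bounds the difference between the spectral radii of $G$ and $\hat G$ by a graph-dependent constant in Case~I, by $0$ in Case~II and by $2$ in Case~III. In Case~IV, where the repair adds a second edge, neither theorem bounds the change in the root. One cannot handle several errors by iterating these results, because the intermediate graphs need not be line graphs.

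We allow $k$ arbitrary edits and prove the following.
\begin{enumerate}
\item The inverse line graph map is $1$-Lipschitz from edge edits to edge relocations. So every pseudo-inverse is within $2k$ relocations of the true root, which is best possible for every $k$ (Theorem~\ref{thm:structure}).
\item The spectral radius of the root changes by less than $2\sqrt k$. For $k=1$ it changes by at most $\sqrt2$ in all four cases (Proposition~\ref{prop:all}).
\item For large $k$ the change is at most $\sqrt{(2-\sqrt3)k}$. It is at most $(1-1/\sqrt3)\sqrt k$ if the perturbed graph is itself a line graph. Both bounds are attained (Theorem~\ref{thm:spectral}).
\end{enumerate}
The main text contains the statements, proof sketches and extremal examples. Complete proofs of the two theorems are in the appendix.

\section{Background and Preliminaries}

Graphs are finite and simple, and isolated vertices of roots are ignored. Two edges \emph{meet} if they have a common end. The line graph $L(G)$ has vertex set $E(G)$, and its edges are the pairs that meet. We call $G$ a \emph{root} of $L(G)$. A \emph{claw} is a set of three edges with a common end.

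\begin{theorem}[\citealp{whitney}]\label{thm:whitney}
Two connected graphs with at least one edge and with isomorphic line graphs are either isomorphic, or are $K_3$ and $K_{1,3}$.
\end{theorem}

Thus each line graph has, up to isomorphism, exactly one root with no triangle component. We call such a root \emph{reduced}. We also use the fact that no line graph has an induced $K_{1,3}$ or $K_5-e$ \citep{beineke}.

The spectral radius of the adjacency matrix of $G$ is written $\norm G$. It does not increase on passing to a subgraph.

\begin{theorem}[\citealp{stanley}]\label{thm:stanley}
A graph $G$ with $j$ edges has $\norm G\le(\sqrt{8j+1}-1)/2$.
\end{theorem}

\begin{definition}[Distances]
For graphs $H,H'$ on the same vertex set, let $d(H,H')=|E(H)\triangle E(H')|$. For graphs $F,F'$ with equally many edges, let $\rel(F,F')$ be the least $j$ such that deleting $j$ edges from each can make them isomorphic, up to isolated vertices.
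\end{definition}

Equivalently, $\rel(F,F')$ is the least number of edge relocations that turn $F$ into $F'$ when isolated vertices are free. Distances of this kind are classical; see \citet{benade}. Each of the relocate, merge and split operations of \citet{kko} is one relocation.

\section{A pseudo-inverse after $k$ edits}

\begin{definition}[Pseudo-inverse; \citealp{kko}]
A graph $\hat G$ with edge set $V(\Ht)$ is a pseudo-inverse of $\Ht$ if it minimises $d(L(\hat G),\Ht)$.
\end{definition}

\begin{definition}[$k$-perturbed $H$]
Let $k\ge1$, let $H=L(G)$, and let $d(H,\Ht)\le k$. Let $\hat G$ be any pseudo-inverse of $\Ht$ and put $\hat H=L(\hat G)$. We refer to this setting as ``$k$-perturbed $H$''.
\end{definition}

Since $H$ competes in the minimisation, $d(\hat H,\Ht)\le k$. Hence
\begin{equation}\label{eq:2k}
d(H,\hat H)\le 2k,\qquad\text{and}\qquad d(H,\hat H)\le k\ \text{ if $\Ht$ is a line graph.}
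\end{equation}

\subsection{Edge relocations in $G$ space}

\begin{theorem}\label{thm:structure}
If $F$ and $F'$ are reduced graphs with the same edge set, then
\[
\rel(F,F')\le d(L(F),L(F')).
\]
In particular, for $k$-perturbed $H$ with $G$ and $\hat G$ reduced, $\rel(G,\hat G)\le 2k$. If $\Ht$ is a line graph, then $\rel(G,\hat G)\le k$. Both bounds are attained for every $k$.
\end{theorem}

\begin{proof}[Proof Sketch]
From each pair on which the line graphs differ, delete one member. What remains of $F$ and $F'$ has the same line graph, but a triangle component of one graph may now be a claw of the other. This obstruction is known as a $\Delta Y$ exchange in work on maximum common subgraphs \citep{raymond,davoodi}. We show that it can be avoided at no extra cost. In a minimal counterexample, deleting any edge of a changed pair would isolate such a triangle. A double count then forces a configuration from which two edges can safely be deleted together. See Appendix~\ref{app:structure}.
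\end{proof}

\subsection{A spectral radius bound for every $k$}

\begin{proposition}\label{prop:all}
For $k$-perturbed $H$ with $G$ and $\hat G$ reduced,
\[
\bigl|\norm{\hat G}-\norm G\bigr|\le\tfrac12\bigl(\sqrt{16k+1}-1\bigr)<2\sqrt k .
\]
For $k=1$ the left side is at most $\sqrt2$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:structure}, both graphs arise from one graph $J$ by adding at most $2k$ edges. By the triangle inequality for the operator norm, both spectral radii lie in $[\norm J,\norm J+\rho]$, where $\rho$ is the largest spectral radius of a graph with $2k$ edges. Theorem~\ref{thm:stanley} bounds $\rho$, and $\rho=\sqrt2$ when $k=1$.
\end{proof}

\subsection{The exact sensitivity of the spectral radius}

Put
\[
c_1=1-1/\sqrt3=0.4226\ldots,\qquad c_2=\sqrt{2-\sqrt3}=0.5176\ldots
\]

\begin{theorem}\label{thm:spectral}
There is an absolute constant $\lambda_0$ with the following property. For $k$-perturbed $H$, suppose that $\max\{\norm G,\norm{\hat G}\}\ge\lambda_0$ or that $k\ge6\lambda_0^2$. Then
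\begin{enumerate}[label=(\alph*)]
\item $\bigl|\norm{\hat G}-\norm G\bigr|\le c_2\sqrt k$;
\item $\bigl|\norm{\hat G}-\norm G\bigr|\le c_1\sqrt k$ if $\Ht$ is a line graph.
\end{enumerate}
For large $k$, equality is attained in (a) whenever $2\mid k$, and in (b) whenever $3\mid k$.
\end{theorem}

The roots need not be reduced here.

\begin{proof}[Proof Sketch]
Take a Perron vector of the root with the larger spectral radius, and call the vertices with large entries hubs. We transport this vector to the other root. The main loss occurs where $n$ edges from hubs share an end in the first root but have $r\ge2$ different ends in the second. These losses total at most the square root of $\sum n(1-r^{-1/2})^2$. We charge each term of the sum to edits, by comparing $\hat H$ with a line graph that lies between $H$ and $\hat H$. The best return per edit comes from $n=r=3$, which needs two edits in (a) and three in (b). The remaining differences between the roots leave slack in this count, and a degree-weighted form of Whitney's theorem shows that the slack covers their effect. See Appendix~\ref{app:spectral}.
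\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Equality in Theorem~\ref{thm:structure}}

Let $G$ consist of $k$ copies of $K_4-e$. Each component of $H$ is $K_5$ minus two disjoint edges. Add one missing edge to each, so that $\Ht$ consists of $k$ copies of $K_5-e$. Every copy needs an edit, so $\hat G=kK_{1,5}$, whose line graph is $kK_5$, is a pseudo-inverse. A common subgraph of $G$ and $\hat G$ is a forest, so it omits at least two edges of each $K_4-e$. Hence $\rel(G,\hat G)=2k$.

For the second bound, let $G$ be a matching with $2k$ edges and let $\hat G=kK_{1,2}$. Then $\Ht=L(\hat G)$ is at distance $k$ from $H$, and $\rel(G,\hat G)=k$.

\subsection{Equality in Theorem~\ref{thm:spectral}}

Let $s\ge3$ and $G=3K_{1,s}$. Then $H$ consists of three cliques $\{a_i\}$, $\{b_i\}$, $\{f_i\}$, indexed by $i\in\mathbb Z_s$. Adding the $3s$ edges $a_ib_i$, $b_if_i$, $a_if_i$ gives $L(K_{3,s})$, and
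\[
\norm{K_{3,s}}-\norm G=(\sqrt3-1)\sqrt s=c_1\sqrt{3s}=c_2\sqrt{2s}.
\]
This is equality in (b). For (a), form $\Ht$ by adding only the $k=2s$ edges $a_ib_i$ and $b_if_i$. Each set $\{b_i,a_i,f_i,b_{i+1}\}$ induces $K_{1,3}$ in $\Ht$, and two of these sets share at most one vertex. So every line graph is at distance at least $s$ from $\Ht$, and $K_{3,s}$ is a pseudo-inverse.

\subsection{The hypotheses are needed}

Let $F=2K_3$, and form $F'$ from two copies of $K_{1,3}$ by identifying a leaf of one with a leaf of the other. The line graphs differ in one edge, but $\rel(F,F')\ge2$ because $F'$ is a tree. So Theorem~\ref{thm:structure} needs reduced roots.

The line graphs of $6K_2$ and $K_4$ differ in $12$ edges, while the spectral radii of these roots differ by $2>c_2\sqrt{12}$. So Theorem~\ref{thm:spectral} needs a size condition.

\section{Conclusion}

After $k$ edits to a line graph, the worst-case error of a reduced pseudo-inverse is exactly $2k$ edge relocations. The worst-case error in the spectral radius is exactly $\sqrt{(2-\sqrt3)k}$ for all large even $k$. Edge additions alone attain both values. We have not computed the constant $\lambda_0$, and the value implicit in our proof is large. Proposition~\ref{prop:all} covers small $k$, but we do not determine the exact spectral worst case in that range.

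\appendix

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

In both appendices, $F$ and $F'$ are graphs with the same edge set $E$. We write
\[
\Delta=E(L(F))\,\triangle\,E(L(F')),\qquad t=|\Delta|.
\]
An element of $E$ is \emph{dirty} if it belongs to a pair in $\Delta$. The set of edges at a vertex $v$ is $S_v$ in $F$ and $S'_v$ in $F'$, and $d_v=|S_v|$. Three edges form a \emph{twisted triple} if they are a triangle in one graph and a claw in the other.

\subsection{Twisted triples with no dirty edge}

\begin{lemma}\label{lem:clean}
Let $C$ be a triangle in $F$ and a claw in $F'$, and suppose $C$ has no dirty edge. Let $X$ be the set of edges outside $C$ that meet $C$; it is the same in both graphs.
\begin{enumerate}[label=(\alph*)]
\item $C\cup X$ is the edge set of a component of $F'$ with four vertices.
\item In $F$, distinct edges of $X$ meet the triangle at distinct vertices. For each such vertex $v$, the set $S_v$ is a triangle in $F'$.
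\item Every triple in $C\cup X$ whose edges pairwise meet in both graphs is twisted.
\end{enumerate}
\end{lemma}

\begin{proof}
An edge of $X$ meets exactly two edges of $C$ in $F$, so it meets the same two in $F'$. There it must join the outer ends of these two edges. This gives (a). Since $F'$ is simple, distinct edges of $X$ meet distinct pairs from $C$, and (b) follows.

For (c), consider such a triple other than $C$. If it has two edges in $C$, it is a claw in $F$ and a triangle in $F'$. If it has one edge in $C$, the other two meet that edge at different ends in $F$ and at its outer end in $F'$. So it is a triangle in $F$ and a claw in $F'$. If it has no edge in $C$, it is a triangle in $F'$. By (b), each of its edges has an end in $F$ that is on neither of the other two, so it is a claw in $F$.
\end{proof}

The next lemma uses the classical exceptional symmetries of line graphs whose roots have four vertices.

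\begin{lemma}\label{lem:flip}
In Lemma~\ref{lem:clean}, suppose $X\ne\emptyset$. Then there is a graph $F''\cong F'$ with edge set $E$, with $L(F'')=L(F')$ and with the same triangle components as $F'$, such that the twisted triples of $(F,F'')$ are a proper subset of those of $(F,F')$.
\end{lemma}

\begin{proof}
In the four-vertex component $C\cup X$ of $F'$, move every edge to the complementary pair of vertices. This preserves which edges meet, and it exchanges triangles with claws. The component is $K_4$ minus at most two edges. Its isomorphism type depends only on the number of missing edges and on whether they meet, so the type is unchanged. By Lemma~\ref{lem:clean}(c), no triple in the component is twisted afterwards. Other components are unaffected.
\end{proof}

\subsection{Assembling the proof of Theorem~\ref{thm:structure}}

Call $(F,F')$ \emph{admissible} if no twisted triple is a triangle component of either graph. Reduced graphs form an admissible pair. We prove that $\rel(F,F')\le t$ for all admissible pairs. The rest of the theorem then follows from \eqref{eq:2k} and Section~\ref{sec:examples}.

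Take a counterexample with $|E|$ least and, subject to that, with the fewest twisted triples. A twisted triple with no dirty edge would have $X\neq\emptyset$ by admissibility, and Lemma~\ref{lem:flip} would contradict minimality. Hence
\begin{equation}\label{eq:dirty}
\text{every twisted triple contains a dirty edge.}
\end{equation}
If $t=0$, there are no twisted triples, and Theorem~\ref{thm:whitney} applied to each component gives $F\cong F'$. So $t\ge1$.

\paragraph{Every dirty edge is a stalk.}
Say that $e$ is the \emph{stalk} of a twisted triple $C$ if, in the graph where $C$ is a triangle, $e$ is the only edge outside $C$ that meets $C$. A stalk is a bridge of that graph.

Let $e$ be dirty. If $(F-e,F'-e)$ were admissible, minimality would give $\rel(F,F')\le1+(t-1)$. So deleting $e$ makes some twisted triple a triangle component, and $e$ is its stalk.

\paragraph{A double count.}
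Let $D$ be the set of dirty edges, and let $\mathcal C$ be the set of twisted triples that have a stalk. A triple has at most one stalk, so $|D|\le|\mathcal C|$.

A dirty edge is a bridge in one graph, so all members of $\mathcal C$ containing it are triangles of the other graph. Two such triangles cannot share an edge, since each would then be met by two outside edges. So a dirty edge lies in at most one member of $\mathcal C$. With \eqref{eq:dirty} this gives $|\mathcal C|\le|D|$. Both counts are therefore tight:
\begin{enumerate}[label=(\roman*)]
\item each dirty edge is the stalk of exactly one twisted triple;
\item each member of $\mathcal C$ contains exactly one dirty edge.
\end{enumerate}

\paragraph{Deleting two edges.}
Let $e$ be dirty. By symmetry, assume it is the stalk of a triangle $C=\{a,b,c\}$ of $F$, and let $a$ be the dirty edge of $C$. As $a$ is not a bridge of $F$, it is the stalk of a triangle $C'$ of $F'$. Let $o$ be the centre of the claw $C$ in $F'$.

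Suppose $o$ is not a vertex of $C'$. Then $C\cap C'=\emptyset$. Two edges of $C'$ meet $a$ in $F'$. Each of them either equals $e$ or does not meet $a$ in $F$. So both are dirty, contrary to (ii).

Thus $o$ is a vertex of $C'$, and $b,c\in C'$ because $a$ is the stalk. The third edge of $C'$ is not $a$ and meets $b$ in $F$, so it is $e$. Hence in $F$ the edge $e$ is attached at the common end of $b$ and $c$, and $a$ meets only $b$ and $c$. Likewise $e$ meets only $b$ and $c$ in $F'$. In particular $\{a,e\}\notin\Delta$, so deleting $a$ and $e$ removes at least two pairs from $\Delta$.

The resulting pair is admissible. Indeed, $\{b,c\}$ is a path component of $F-\{a,e\}$. A twisted triangle component of $F-\{a,e\}$ is therefore not met by $a$ in $F$. Its stalk would be $e$, contrary to (i). The same argument applies to $F'$ with $a$ and $e$ exchanged. Minimality now gives $\rel(F,F')\le2+(t-2)$, a contradiction. \qed

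\section{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

Section~\ref{sec:general} proves three general lemmas. Section~\ref{sec:hubs} identifies the vertices responsible for the main loss and divides them into closed and open ones. These are counted in Sections~\ref{sec:closed} and~\ref{sec:open}. Section~\ref{sec:assemble} constructs the test vector.

\subsection{General inequalities}\label{sec:general}

\begin{lemma}[Degree-weighted Whitney theorem]\label{lem:weighted}
There is an absolute constant $C_0$ with the following property. Let $F^*$ be the union of the components of $F$ with at least five vertices. There is a map $\phi:V(F^*)\to V(F')$ such that $\phi(v)$ maximises $|S_v\cap S'_{\phi(v)}|$ for each $v$, and
\[
\sum_{uv\in M}\min\{d_u,d_v\}\le C_0t,
\]
where $M$ is the set of edges $uv$ of $F^*$ whose set of ends in $F'$ is not $\{\phi(u),\phi(v)\}$.
\end{lemma}

\begin{proof}
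Choose any maximiser $\phi(v)$ for each non-leaf $v$. For a leaf $v$ with neighbour $u$, let $\phi(v)$ be an end in $F'$ of its edge that differs from $\phi(u)$. Put $N_v=S_v\cap S'_{\phi(v)}$ and $m_v=|N_v|$. Let $t_v$ count the pairs of $\Delta$ inside $S_v$, so that $\sum_v t_v\le t$.

Call $v\in V(F^*)$ \emph{folded} if $S_v$ is a triangle in $F'$. Then $S_v$ contains a dirty edge, by Lemma~\ref{lem:clean}(a) with the graphs exchanged. There are at most $2t$ dirty edges, and so at most $4t$ folded vertices.

We claim that
\begin{equation}\label{eq:stars}
\sum_v d_v(d_v-m_v)=O(t).
\end{equation}
Folded vertices contribute $O(t)$. Let $v$ be any other vertex with $m_v<d_v$. In $F'$ the set $S_v$ is neither a star nor a triangle, so $t_v\ge1$. This deals with $d_v<12$, so let $d_v\ge12$. In $F'$ an edge of $S_v\setminus N_v$ meets at most two edges of $N_v$. If $m_v\ge d_v/3$, this gives
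\[
t_v\ge(d_v-m_v)(m_v-2)\ge d_v(d_v-m_v)/6.
\]
If $m_v<d_v/3$, each edge of $S_v$ meets at most $2(m_v-1)$ other edges of $S_v$ in $F'$, so $t_v\ge d_v^2/6$. This proves \eqref{eq:stars}.

Consider the edges $e\in M$ that have an end $v$ with $e\notin N_v$ or with $m_v\le d_v/2$. They contribute at most $\sum_v2d_v(d_v-m_v)=O(t)$.

Let $e=uv$ be any other edge of $M$. Both $\phi(u)$ and $\phi(v)$ are ends of $e$ in $F'$, so $\phi(u)=\phi(v)$. Neither $u$ nor $v$ is then a leaf, and we may assume $2\le m_u\le m_v$. Fix $f\in N_u\setminus\{e\}$. It meets every $g\in N_v\setminus\{e\}$ in $F'$, and at most one such $g$ in $F$.

Suppose some such pair $\{f,g\}$ lies in $\Delta$. Then at least $\max\{1,m_v-2\}\ge m_v/3\ge d_v/6$ of them do. Each consists of two disjoint edges of $F$ joined by $e$, and two disjoint edges are joined by at most four edges. So these edges $e$ contribute at most $24t$.

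Otherwise $m_u=m_v=2$ and $d_u,d_v\le3$, and $N_u\cup N_v$ is a triangle in $F$ and a claw in $F'$. It suffices to show that there are $O(t)$ such edges $e$. If the triangle has a dirty edge, then $e$ has an end of degree at most $3$ on a dirty edge, which leaves $O(t)$ choices. Suppose it has none. Some other edge meets the triangle, since it lies in $F^*$. By Lemma~\ref{lem:clean}(b) the triangle has a folded vertex. A folded vertex lies in at most three triangles of $F$, which again leaves $O(t)$ choices.
\end{proof}

\begin{lemma}\label{lem:numbers}
Partition $n$ objects into $r\ge2$ nonempty classes. Let $b$ be the number of pairs from different classes, and let $q=n(1-r^{-1/2})^2$. Then
\begin{enumerate}[label=(\alph*)]
\item $q\le c_1^2b$, and $q\le b/8$ if $r\ge8$;
\item $q\le(b+r-\frac32)/8$;
\item $q\le c_2^2\lceil b/2\rceil$ unless $n=r\in\{4,5\}$, in which case $q\le c_2^2(b/2+1)$.
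\end{enumerate}
\end{lemma}

\begin{proof}
The number $b$ is least when $r-1$ classes are singletons. So we may take $b=(r-1)(n-r/2)$, which is at least $(r-1)n/2$. With $a_r=(1-r^{-1/2})^2$,
\[
\frac qb\le\frac{2a_r}{r-1}=\frac{2(\sqrt r-1)}{r(\sqrt r+1)} .
\]
The right side is below $0.172$ at $r=2$ and equals $c_1^2=0.1786\ldots$ at $r=3$. It decreases for $r\ge3$ and is below $0.12$ at $r=8$. This proves (a). Since $c_2^2/2=0.1339\ldots>1/8$, it also proves (b) and (c) for $r\ge8$. For smaller $r$ we use the following values.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$r$&2&3&4&5&6&7\\
\midrule
upper bound on $a_r$&0.0858&0.1787&0.25&0.3056&0.3502&0.3870\\
$n^*(r)$&3&5&6&6&7&7\\
\bottomrule
\end{tabular}
\end{center}
At $n=r$, (b) reads $16ra_r\le r^2+r-3$, which the table confirms. Raising $n$ by one adds $a_r\le c_1^2(r-1)/2$ to the left side of (b), and the larger amount $(r-1)/8$ to the right side.

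For (c), the table gives $q\le c_2^2b/2$ at $n=n^*(r)$. This persists for larger $n$ because $b/n$ increases. Seven cases remain. In the next table the entry $2$ in the last row is exact, and the others are rounded up.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$(n,r)$&(2,2)&(3,3)&(4,3)&(4,4)&(5,4)&(5,5)&(6,6)\\
\midrule
$b$&1&3&5&6&9&10&15\\
$q/c_2^2$&0.65&2&2.67&3.74&4.67&5.71&7.85\\
\bottomrule
\end{tabular}
\end{center}
Each column satisfies (c).
\end{proof}

\begin{lemma}\label{lem:between}
For $k$-perturbed $H$, let $\{F,F'\}=\{G,\hat G\}$. Let $K$ be a line graph on $E$ that agrees with $H$ and $\hat H$ on every pair outside $\Delta$. Then $K$ agrees with $\Ht$ on at most $k$ pairs of $\Delta$.
\end{lemma}

\begin{proof}
Let $K$ agree with $\Ht$ on $j$ pairs of $\Delta$, and let $\Ht$ differ from $H$ on $i$ pairs outside $\Delta$. Then $d(\Ht,H)+d(\Ht,\hat H)=2i+t$. Minimality of $\hat H$ gives $d(\Ht,\hat H)\le d(\Ht,K)=i+t-j$. Hence $k\ge d(\Ht,H)\ge i+j$.
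\end{proof}

\subsection{Hubs and ports}\label{sec:hubs}

From now on $\{F,F'\}=\{G,\hat G\}$, with $\lambda=\norm F\ge\norm{F'}$. Let $c=c_1$ if $\Ht$ is a line graph, and $c=c_2$ otherwise. Suppose that
\begin{equation}\label{eq:contra}
\lambda-\norm{F'}>c\sqrt k .
\end{equation}
As $c^2>1/6$, we have $k<6\lambda^2$, and $t<12\lambda^2$ by \eqref{eq:2k}. Under either hypothesis of the theorem it follows that $\lambda\ge\lambda_0$. So it suffices to reach a contradiction when $\lambda$ exceeds a suitable absolute constant, and we assume this throughout.

Fix $\eps=1/(250(4C_0+18))$. Let $x\ge0$ be a unit eigenvector of $F$ for $\lambda$. The eigenvalue equation and Cauchy--Schwarz give
\begin{equation}\label{eq:entry}
x_v\le\sqrt{d_v}/\lambda .
\end{equation}
Call $u$ a \emph{hub} if $x_u\ge\eps^2$. There are at most $\eps^{-4}$ hubs, and each has $d_u\ge\eps^4\lambda^2$.

\begin{lemma}\label{lem:twin}
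For each hub $u$ there is a vertex $u'$ of $F'$ with $|S_u\triangle S'_{u'}|=O(1)$. Every edge of $S_u\triangle S'_{u'}$ forms a pair of $\Delta$ with at least $\eps^4\lambda^2/3-2$ edges of $S_u\cap S'_{u'}$. The map $u\mapsto u'$ is injective.
\end{lemma}

\begin{proof}
Some edge of $S_u$ lies in at most $2t/d_u=O(1)$ pairs of $\Delta$. In $F'$ it meets all but $O(1)$ edges of $S_u$. So one of its ends $u'$ has $|S_u\cap S'_{u'}|\ge d_u/3$. An edge of $S_u\triangle S'_{u'}$ meets every edge of $S_u\cap S'_{u'}$ in one graph, and at most two of them in the other. This gives the second assertion, and also $|S_u\triangle S'_{u'}|\le t/(d_u/3-2)=O(1)$. Injectivity follows because distinct hubs have large degree and share at most one edge.
\end{proof}

We identify $u'$ with $u$, and call it a hub of $F'$ too. An edge is \emph{stray} if it lies in $S_u\triangle S'_u$ for some hub $u$. Let $z=O(1)$ be the number of stray edges. Every other edge has the same hub ends in both graphs.

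If a non-stray edge has exactly one hub end, we call its other end, in each graph, its \emph{free end}. Such an edge $e$ is a \emph{port} if
\begin{equation}\label{eq:port}
\text{no other edge is at the hub of $e$ in one graph and at the free end of $e$ in the other.}
\end{equation}
An edge $h$ that violates \eqref{eq:port} is stray, since otherwise it would be parallel to $e$. A given $h$ does so for at most eight edges $e$, because $e$ is determined by a choice of graph and one end of $h$ in each graph. So at most $9z$ edges join a hub to a non-hub in $F$ without being ports. We call them \emph{exceptional}.

Let $v$ be a non-hub of $F$ that carries $n_v\ge1$ ports. Partition these ports by their free ends in $F'$. Let $r_v$ be the number of classes, let $b_v$ be the number of pairs from different classes, and put
\[
q_v=n_v(1-r_v^{-1/2})^2,\qquad Q=\sum_vq_v .
\]
Only vertices with $r_v\ge2$ contribute to $Q$. For such a vertex, let $T_v$ be the set of pairs of $\Delta$ that lie inside $S_v$ and contain a port. These sets are pairwise disjoint.

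The ports at $v$ have distinct hubs, so the $b_v$ pairs from different classes lie in $T_v$. Let $g\in S_v$ be a non-port. By \eqref{eq:port}, in $F'$ it can meet these ports only at their free ends. Hence
\begin{equation}\label{eq:nonport}
\begin{gathered}
\text{$g$ lies in at least $r_v-2$ pairs of $T_v$, and in at least $r_v-1$}\\
\text{unless in $F'$ it joins the free ends of two ports of $v$.}
\end{gathered}
\end{equation}

\begin{definition}
A non-hub $v$ is \emph{closed} if $2\le r_v\le7$ and one of the following holds:
\begin{itemize}
\item every edge of $S_v$ is a port;
\item $S_v$ has exactly one non-port $g$, the other end of $g$ in $F$ is a leaf, and in $F'$ the edge $g$ joins the free ends of two ports of $v$.
\end{itemize}
A non-hub with $r_v\ge2$ that is not closed is \emph{open}.
\end{definition}

The sets $S_v$ with $v$ closed are disjoint. Let $Y$ be their union. Form $F_0$ from $F$, and $F_0'$ from $F'$, by moving every non-hub end of every edge of $Y$ to a new leaf of its own. Put
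\[
\Delta_0=E(L(F_0))\,\triangle\,E(L(F_0')),\qquad t_0=|\Delta_0|.
\]
Let $P$ be the set of pairs that contain an edge of $Y$ and that meet at a non-hub in $F$ or in $F'$.

\begin{lemma}\label{lem:detach}
\begin{enumerate}[label=(\alph*)]
\item Outside $P$, the graph $L(F_0)$ agrees with $L(F)$, and $L(F_0')$ agrees with $L(F')$. No pair of $P$ is an edge of $L(F_0)$ or $L(F_0')$. In particular $\Delta_0=\Delta\setminus P$.
\item The edges of $L(F)$ in $P$ are exactly the pairs inside the sets $S_v$ with $v$ closed.
\item $z\le\eps t_0/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence of (a) holds by construction. Let $\{e,h\}\in P$ with $e\in Y$. If $e$ and $h$ meet in $F_0$ or $F_0'$, they meet at a hub, so $e$ is a port. Then $h$ is at the hub of $e$ in some graph, and at its free end in some graph. This contradicts simplicity if the graphs are the same, and \eqref{eq:port} if they differ.

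By (a), an edge of $L(F)$ in $P$ is a pair that meets at a non-hub end of an edge of $Y$. In $F$ every such end is a closed vertex or a leaf. This gives (b).

Each pair supplied by Lemma~\ref{lem:twin} meets at a hub in one of the graphs. So it lies outside $P$, and hence in $\Delta_0$. Thus $z(\eps^4\lambda^2/3-2)\le2t_0$, which gives (c) for large $\lambda$.
\end{proof}

\subsection{Closed vertices}\label{sec:closed}

\begin{lemma}\label{lem:closed}
$\displaystyle\sum_{v\text{ closed}}q_v\le c^2k-c_2^2t_0/2$.
\end{lemma}

\begin{proof}
For closed $v$, the set $T_v$ consists of all pairs of $\Delta$ inside $S_v$. It is disjoint from $\Delta_0$ by Lemma~\ref{lem:detach}.

If $\Ht$ is a line graph, then $\sum_{v\text{ closed}}b_v+t_0\le t\le k$. The claim follows from Lemma~\ref{lem:numbers}(a), as $c_1^2>c_2^2/2$.

Now let $c=c_2$. We construct a line graph $K$ for Lemma~\ref{lem:between}. Start from one of $F_0,F_0'$ whose line graph agrees with $\Ht$ on at least half of $\Delta_0$. For each closed $v$, identify some of the new leaves on the edges of $S_v$, in one of three ways:
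\begin{enumerate}
\item as in $F$;
\item as in $F'$;
\item if all edges of $S_v$ are ports, identify just two of the leaves.
\end{enumerate}
Leaves that belong to different closed vertices are never identified. The ports of $v$ have distinct hubs, so the resulting graph is simple. Let $K$ be its line graph.

We choose the option at $v$ as follows. Options 1 and 2 are complementary on $T_v$, so one of them agrees with $\Ht$ on at least $\lceil|T_v|/2\rceil$ pairs of $T_v$. We take that one, with a single exception. Suppose all edges of $S_v$ are ports, $n_v=r_v\in\{4,5\}$, and exactly half of the pairs inside $S_v$ are edges of $\Ht$. Then we use option 3 to create one of those edges, which gives $b_v/2+1$ agreements.

Let $\kappa_v$ be the number of agreements on $T_v$. Always $\kappa_v\ge\lceil b_v/2\rceil$. If $n_v=r_v\in\{4,5\}$, then $\kappa_v\ge b_v/2+1$. When all edges of $S_v$ are ports, this holds by our choice and because $b_v$ is even. Otherwise it holds because \eqref{eq:nonport} gives $|T_v|\ge b_v+2$. So $q_v\le c_2^2\kappa_v$ by Lemma~\ref{lem:numbers}(c).

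On every pair, $K$ agrees with $L(F)$ or with $L(F')$. Outside $P$ this is Lemma~\ref{lem:detach}(a). Inside a closed $S_v$ it is clear for options 1 and 2, and option 3 is used only when all pairs inside $S_v$ lie in $\Delta$. On the rest of $P$, neither $K$ nor $L(F)$ has an edge. So Lemma~\ref{lem:between} applies, and gives $\sum_{v\text{ closed}}\kappa_v+t_0/2\le k$. The claim follows.
\end{proof}

\subsection{Open vertices}\label{sec:open}

\begin{lemma}\label{lem:open}
$\displaystyle\sum_{v\text{ open}}q_v\le(t_0+z)/8$.
\end{lemma}

\begin{proof}
Put one unit of charge on each pair of $\Delta_0$ and on each stray edge. We distribute the charge so that each open $v$ gets at least $b_v$, and at least $b_v+r_v-\frac32$ if $r_v\le7$. Lemma~\ref{lem:numbers}(a) and (b) then finish the proof.

No edge at an open vertex $v$ is in $Y$, so $T_v\subseteq\Delta_0$. First give $v$ the charge of $T_v$, which is at least $b_v$. If $r_v\le7$, then $S_v$ has a non-port, and \eqref{eq:nonport} gives $|T_v|\ge b_v+r_v-2$. Call $v$ \emph{poor} if $r_v\le7$ and equality holds. Only poor vertices need more charge, and each needs $\frac12$.

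Let $v$ be poor. By \eqref{eq:nonport}, every non-port in $S_v$ joins the free ends in $F'$ of two ports of $v$. There is only one non-port. This follows from \eqref{eq:nonport} if $r_v\ge3$, and from the simplicity of $F'$ if $r_v=2$. Call it $g$, and let $w$ be its other end in $F$. Since $v$ is not closed, $w$ is not a leaf.

If $w$ is a hub, then $g$ is stray, and $v$ takes $\frac12$ from $g$. No other vertex does so. Now assume $w$ is not a hub. It is not closed, since $g$ is a non-port and $v$ is not a leaf. So no edge at $v$ or $w$ lies in $Y$, and any pair of these edges that lies in $\Delta$ lies in $\Delta_0$.

\emph{Case A: some $h\in S_w\setminus\{g\}$ meets $g$ in $F'$.} Then in $F'$ the edge $h$ is at the free end of a port $e$ of $v$. In $F$ it is not at $v$, by simplicity, and it is not at the hub of $e$, by \eqref{eq:port}. So $\{e,h\}\in\Delta_0$, and $v$ takes $\frac12$ from this pair. The pair is not an edge of $L(F)$, so it is in no set $T_u$ and is not used in Case B. Any vertex that takes from it is the free end in $F$ of one of its two members. So it pays at most $1$.

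\emph{Case B: no such $h$ exists.} Then $\{g,h\}\in\Delta_0$ for every $h\in S_w\setminus\{g\}$, and $v$ takes $\frac12$ from one such pair. Any poor vertex that takes from this pair is the end, other than $w$, of a non-port member of the pair. So the pair pays at most $1$, which is enough if it has not already been given to a vertex.

If it has, then $w$ is open, $h$ is a port and the pair lies in $T_w$. We must check that $w$ keeps enough. The set $T_w$ contains $b_w$ pairs of ports, from which nothing is taken. It also contains all $n_w$ pairs formed by $g$ and a port of $w$. Only $v$ takes from these, and it takes $\frac12$. So $w$ keeps at least $b_w+n_w-\frac12\ge b_w+r_w-\frac32$.
\end{proof}

By Lemma~\ref{lem:detach}(c) we have $z\le t_0/1000$. Also $c_2^2/2-1/8-1/8000>1/125$. So Lemmas~\ref{lem:closed} and~\ref{lem:open} give $Q\le c^2k-t_0/125$. Since $\lambda\ge c\sqrt k$,
\begin{equation}\label{eq:Q}
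\sqrt Q\le c\sqrt k-\frac{t_0}{250\,c\sqrt k}\le c\sqrt k-\frac{t_0}{250\lambda}.
\end{equation}

\subsection{Assembling the proof of Theorem~\ref{thm:spectral}}\label{sec:assemble}

Apply Lemma~\ref{lem:weighted} to $(F_0,F_0')$, obtaining $\phi$ and $M$. An edge outside $Y$ has the same ends in $F_0$ as in $F$, and these ends have the same degrees. So
\begin{equation}\label{eq:M}
\sum_{uv\in M\setminus Y}\min\{d_u,d_v\}\le C_0t_0 .
\end{equation}
Every hub $u$ has $\phi(u)=u$, because any other vertex of $F_0'$ is on at most $z+1$ edges of $S_u$.

Let $W_1$ be the set of non-hubs $v$ that are not closed, have $d_v\le\eps^{-2}$, and carry a port in $M$. Each is the end of smaller degree of that port, so $\sum_{v\in W_1}d_v\le C_0t_0$ by \eqref{eq:M}. Let $W$ consist of $W_1$ and the closed vertices.

Give each vertex $v$ of $F$ the mass $x_v^2$, and move the masses to $F'$ as follows. A vertex $v\in W$ divides its mass equally among the $r_v$ free ends in $F'$ of its ports. Any other vertex $v$ sends its mass to $\phi(v)$ if this is defined and is a vertex of $F'$, and otherwise discards it. Let $y_w$ be the square root of the mass received by $w\in V(F')$. Then $\norm y_2\le1$.

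Write $x(e)$ for the product of the entries of $x$ at the ends of $e$ in $F$, and $y(e)$ for the corresponding product in $F'$. Then
\begin{equation}\label{eq:loss}
\lambda-\norm{F'}\le\sum_{e\in E}2\bigl(x(e)-y(e)\bigr).
\end{equation}
We split the sum into six parts, placing each edge in the first part that applies.

\begin{enumerate}
\item \emph{Exceptional edges.} These contribute at most $18z\le18\eps t_0/\lambda$.

\item \emph{Ports $e=uv$ with $v\in W$.} Here $y(e)\ge x_ux_v/\sqrt{r_v}$. Let $U$ be the set of hubs, and let $x_U,x_W$ be the restrictions of $x$ to the disjoint sets $U,W$. By two applications of Cauchy--Schwarz, the contribution is at most
\[
2\sum_{v\in W}(1-r_v^{-1/2})\,x_v\sqrt{n_v}\,\norm{x_U}_2
\le2\norm{x_U}_2\norm{x_W}_2\sqrt Q\le\sqrt Q .
\]

\item \emph{The non-port $g$ at a closed vertex $v$.} Its other end in $F$ is a leaf, so $x(g)=x_v^2/\lambda$. Both of its ends in $F'$ receive mass from $v$, so $y(g)\ge x_v^2/7$. The contribution is at most $0$.

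\item \emph{Other edges $e=uv$ with $v\in W$.} Here $v\in W_1$ and $u$ is not a hub. By \eqref{eq:entry}, $x(e)\le\eps^2\cdot\eps^{-1}/\lambda$. There are at most $C_0t_0$ such edges, so they contribute at most $2C_0\eps t_0/\lambda$.

\item \emph{Other edges $e=uv$ of $M$.} These have no end in $W$, and so lie outside $Y$. Let $d_v\le d_u$. If $u$ were a hub and $d_v\le\eps^{-2}$, then $e$ would be a port and $v$ would lie in $W$. So $x_u<\eps^2$ or $d_v>\eps^{-2}$. In both cases
\[
x(e)\le x_u\sqrt{d_v}/\lambda\le\eps d_v/\lambda .
\]
By \eqref{eq:M}, these edges contribute at most $2C_0\eps t_0/\lambda$.

\item \emph{All remaining edges $e=uv$.} These have no end in $W$ and lie outside $Y\cup M$. Suppose the component of $F_0$ containing $e$ has at least five vertices. Then the ends of $e$ in $F'$ are $\phi(u)$ and $\phi(v)$, so $y(e)\ge x(e)$. Otherwise that component has no hub and no edge of $Y$, so it is a component of $F$ with at most four vertices. As $\lambda>3$, we have $x(e)=0$. The contribution is at most $0$.
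\end{enumerate}

Substituting these bounds in \eqref{eq:loss}, and using \eqref{eq:Q} and the choice of $\eps$, we obtain
\[
\lambda-\norm{F'}\le\sqrt Q+(4C_0+18)\frac{\eps t_0}{\lambda}
=\sqrt Q+\frac{t_0}{250\lambda}\le c\sqrt k .
\]
This contradicts \eqref{eq:contra}. Since $c_1<c_2$, both (a) and (b) follow. The cases of equality were given in Section~\ref{sec:examples}. \qed

\end{document}
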